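\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\ons}{\mathsf{b}}
\newcommand{\HFP}{\mathrm{HFP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof that the Phase Transition of\\
Approximate Message Passing Is the Minimax Denoising Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

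\begin{document}
\maketitle

\begin{abstract}
Approximate message passing (AMP) turns a denoiser $\eta$ into a compressed
sensing algorithm. Donoho, Johnstone and Montanari showed that, if state
evolution describes this algorithm, then its phase transition is at the
undersampling ratio
\[
\delta=M(\varepsilon|\eta),
\]
the minimax mean squared error of the denoiser at sparsity $\varepsilon$.

We derive their theorem in a few lines from one identity. We then prove the
state evolution hypothesis itself, for Lipschitz denoisers that need not be
separable, from two elementary lemmas and a short induction. This proof uses no
covariance recursion, no auxiliary iteration and no nondegeneracy condition.
The result is a self-contained proof of the formula for the algorithm.
\end{abstract}

\noindent{\bf Keywords.} Compressed sensing. Approximate message passing.
State evolution. Minimax risk. Stein's lemma.

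\section{Introduction}

We wish to recover $x_0\in\R^N$ from $n$ noiseless measurements
\[
y=Ax_0 ,
\]
where $A$ has iid $\normal(0,1/n)$ entries and $n/N\to\delta>0$. When $x_0$ is
structured, this can be done with $\delta<1$. Donoho, Johnstone and Montanari
\cite{DJM} found that the smallest $\delta$ at which AMP succeeds can be read
off a denoising problem in which $A$ does not appear. This paper gives a short
proof. We begin with the two sides of the formula.

\subsection{Signal models and minimax MSE}

A signal model is a family $\cF_{N,\varepsilon}$ of probability measures on
$\R^N$. It is assumed \emph{scale invariant}: if it contains the law of $X$, it
contains the law of $aX$ for every $a>0$. A denoiser with tuning $\tau$ and
noise level $\sigma$ is a map from $\R^N$ to $\R^N$ of the form
$\eta(y;\tau,\sigma)=\sigma\,\eta(y/\sigma;\tau)$. Its risk is
\[
R_N(x;\tau)=\frac1N\,\E\|\eta(x+Z;\tau)-x\|^2,\qquad Z\sim\normal(0,I_N),
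\]
and $R_N(\nu_N;\tau)$ is the average over $x\sim\nu_N$. The asymptotic minimax
mean squared error (MSE) is
$M(\varepsilon|\eta)=\lim_N\inf_\tau\sup_{\nu_N\in\cF_{N,\varepsilon}}R_N(\nu_N;\tau)$.
Writing $\nu=(\nu_N)$ for a sequence of priors in the model, we use it, as
\cite{DJM} does, in the form
\begin{equation}\label{eq:M}
M(\varepsilon|\eta)=\inf_\tau M(\tau),\qquad
M(\tau)=\sup_\nu\lim_{N\to\infty}R_N(\nu_N;\tau).
\end{equation}

\begin{remark}\label{rem:limits}
If $\tau=(\tau_N)$ and $\nu$ range over all sequences and $\lim$ is read as
$\limsup$, then \eqref{eq:M} always holds: choose nearly optimal $\tau_N$ and
$\nu_N$ in each dimension. In \cite{DJM}, $\tau$ is fixed and $\nu$ ranges over
the sequences for which the limit exists at every scale. Then \eqref{eq:M} is a
tacit assumption, made in the last step of their proof. (It fails for soft
thresholding at level $\tau/N$.) Our proof of Theorem~\ref{thm:main} is the
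same under either convention.
\end{remark}

\begin{example}\label{ex:list}
For $\varepsilon\in(0,1]$, the scale-invariant examples of \cite{DJM} are built
on these signals and denoisers.
\begin{itemize}
\item At most $N\varepsilon$ nonzero entries. The denoiser acts on each
coordinate, by soft thresholding, by firm shrinkage ($0$ for $|y|\le\tau_1$,
$y$ for $|y|\ge\tau_2>\tau_1$, linear in between), or by the minimax rule (the
posterior mean under the least favorable prior). For nonnegative signals it is
$(y-\tau)_+$.
\item At most $N\varepsilon/B$ nonzero blocks of fixed length $B$. On each
block the denoiser is block soft thresholding $(1-\tau/\|y\|)_+y$ or, for
$B>2$, the James--Stein rule $(1-(B-2)/\|y\|^2)_+y$.
\item At most $N\varepsilon$ jumps. The total variation denoiser returns the
minimizer of $\frac12\|y-x\|^2+\tau\sum_i|x_{i+1}-x_i|$. For nondecreasing
signals the denoiser is monotone regression, the projection onto the
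nondecreasing vectors.\hfill$\blacksquare$
\end{itemize}
\end{example}

\subsection{AMP reconstruction and state evolution}

AMP starts from a guess $x^0$, usually $0$, and $z^0=y-Ax^0$. It iterates
\begin{equation}\label{eq:AMP}
y^t=x^t+A^\sT z^t,\qquad x^{t+1}=\eta(y^t;\tau,\sigma_t),\qquad
z^{t+1}=y-Ax^{t+1}+\ons_tz^t,
\end{equation}
where $\sigma_t=\|z^t\|/\sqrt n$, and
$\ons_t=n^{-1}\dv\eta(y^t;\tau,\sigma_t)$ is the \emph{observed divergence}.

State evolution predicts that one iteration turns an MSE of $m$ into an MSE of
\begin{equation}\label{eq:Psi}
\Psi_N(m;x_0)=\frac1N\,\E\|\eta(x_0+\sigma Z;\tau,\sigma)-x_0\|^2
=\sigma^2R_N(x_0/\sigma;\tau),\qquad \sigma^2=m/\delta .
\end{equation}
Averaging over $x_0\sim\nu_N$ and letting $N\to\infty$ gives a map
$\Psi(m;\delta,\tau,\nu)$. Its highest fixed point, and the state evolution
phase transition, are
\begin{align*}
\HFP(\delta,\tau,\nu)&=\sup\{m\ge0:\Psi(m;\delta,\tau,\nu)\ge m\},\\
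\delta_{SE}(\varepsilon|\eta)&=\inf\big\{\delta>0:
\inf\nolimits_\tau\sup\nolimits_\nu\HFP(\delta,\tau,\nu)=0\big\}.
\end{align*}

\subsection{Phase transition for AMP}

The main theorem of \cite{DJM} (Theorem 6.1 there) is the following.

\begin{theorem}\label{thm:main}
For every scale-invariant model and every denoiser as above,
$\delta_{SE}(\varepsilon|\eta)=M(\varepsilon|\eta)$.
\end{theorem}

To pass from this to the algorithm, \cite{DJM} assumes that state evolution is
correct. We prove that step too, under the following conditions. Here the
tuning is fixed and dropped from the notation, and $\cS_N\subseteq\R^N$ is a
cone of signals: $a\cS_N\subseteq\cS_N$ for $a\ge0$.

\begin{definition}
The denoiser is \emph{regular} on $\cS_N$ if, for some $L$ independent of $N$,
\begin{itemize}
\item[(R1)] $\|\eta(y;\sigma)-\eta(y';\sigma')\|\le
L\big(\|y-y'\|+\sqrt N|\sigma-\sigma'|\big)$ for all $y,y'$ and
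$\sigma,\sigma'\ge0$;
\item[(R2)] $\eta$ is piecewise $C^1$,\footnote{That is, $\R^N$ is partitioned
into countably many Borel pieces. On each, $\eta$ agrees with a map that is
$C^1$ near the piece and whose Jacobian has norm at most $L$ on it. The
algorithm uses the Jacobian of the piece it is in, and $\ons_t=0$ if
$\sigma_t=0$.} and $NR_N(x)\le L\,\E\dv\eta(x+Z)$ for $x\in\cS_N$.
\end{itemize}
\end{definition}

The denoisers of Example~\ref{ex:list} are regular at every tuning, except that
for the minimax rule we check a weaker form of (R1), which suffices when
$x^0=0$; see Appendix~\ref{app:reg}. Condition (R2) is needed only to handle
the observed divergence.

\begin{theorem}\label{thm:alg}
Let the model consist of all laws on $\cS_N$, so that
$M(\tau)=\limsup_N\sup_{x\in\cS_N}R_N(x;\tau)$, and let the denoiser be
regular at the tuning $\tau$.
\begin{itemize}
\item[(a)] If $\delta>M(\tau)$ and $M(\tau)/\delta<\rho<1$, then for every $t$
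\[
\lim_{N\to\infty}\ \sup_{x_0\in\cS_N,\;x^0\in\R^N}
\prob\big\{\|x^t-x_0\|^2>\rho^t\|x^0-x_0\|^2\big\}=0 .
\]
\item[(b)] If $\delta<M(\tau)$, there are $\xi>0$, signals $x_0\in\cS_N$ and
guesses $x^0$ with $\|x^0-x_0\|^2=O(N)$ such that for every $t$
\[
\limsup_{N\to\infty}\prob\big\{\|x^t-x_0\|^2\ge N\xi\big\}=1 .
\]
\item[(c)] In all cases of Example~\ref{ex:list} except monotone regression,
{\rm(b)} holds with $x^0=0$.
\end{itemize}
\end{theorem}

Optimizing over $\tau$ puts the transition at $\inf_\tau M(\tau)$, which is
\eqref{eq:M}. If $x^0=0$ and $x_0\in\cS_N$ is random with $\E\|x_0\|^2\le N$,
then (a) and Markov's inequality give
$\limsup_N\prob\{\|x^t-x_0\|^2\ge N\xi\}\le\rho^t/\xi$. This is success in the
sense of \cite[Definition 1.1]{DJM}, and (c) is failure in that sense.

Theorem~\ref{thm:alg} makes the informal statement in \cite{DJM} precise in
three ways. First, the size of the signal is normalized, since rescaling $x_0$
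rescales the error. Second, sparsity holds surely rather than on average. This
leaves $M(\tau)$ unchanged in the examples (Appendix~\ref{app:sure}). It
excludes, for instance, a signal that is dense with probability $\varepsilon$
and zero otherwise, whose error has no deterministic limit; for iid priors see
Remark~\ref{rem:random}. Third, the exception in (c) is necessary
(Remark~\ref{rem:mono}). Discontinuous rules such as hard thresholding are
covered by Theorem~\ref{thm:main} but not by Theorem~\ref{thm:alg}.

\subsection{Contributions}

\begin{enumerate}
\item \emph{One identity for the threshold.} The proof in \cite{DJM} attaches a
threshold to each prior, computes it, and then exchanges the optimizations.
Taking the supremum over priors first removes these steps
(Section~\ref{sec:threshold}).
\item \emph{State evolution without covariances.} This is the main
simplification. The induction carries a single relation, \eqref{eq:claim},
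whose random coefficients are never computed. No matrix is inverted, so
degenerate iterates need no separate treatment
(Sections~\ref{sec:coord}--\ref{sec:induction}).
\item \emph{The observed divergence.} It is handled without any continuity of
$\dv\eta$. This matters for total variation and monotone regression, where the
divergence counts constant segments (Section~\ref{sec:div}).
\item \emph{Failure by the intermediate value theorem.} In \cite{DJM},
non-convergence rests on monotonicity of the risk, proved denoiser by denoiser,
and on a numerical check for the firm and minimax rules. We need neither
(Section~\ref{sec:alg}).
\end{enumerate}

\subsection{Related literature}

AMP, state evolution and the minimax formula for soft thresholding are due to
Donoho, Maleki and Montanari \cite{DMM}. The use of scale invariance in
Section~\ref{sec:threshold} is the idea of \cite{DJM}. Metzler, Maleki and
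Baraniuk \cite{MMB} also analyze general denoisers through a linear upper bound
on $\Psi$, assuming state evolution. For convex programs the corresponding
formula follows from \cite{OH,ALMT}.

Bayati and Montanari \cite{BM} proved state evolution for separable denoisers,
using Bolthausen's conditioning method \cite{Bol}; see \cite{RTA} for
discontinuous ones. Berthier, Montanari and Nguyen \cite{BMN} treated
nonseparable Lipschitz denoisers. They reduce to a symmetric matrix, analyze an
auxiliary iteration, and remove degeneracy by a random perturbation. They admit
the observed divergence when it is uniformly pseudo-Lipschitz. The simplest
proof we know in the nonseparable case is that of Reeves \cite{Ree}. It builds
a comparison process from the Cholesky factor of the covariance across
iterations, assumed positive definite, and transfers the result by a stability
estimate.

Our tools are borrowed from this literature. Lemma~\ref{lem:coord} is a
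rectangular form of the coupling in \cite[Section 3.1]{Ree}, and is close to
the constructions of Lu \cite{Lu} and of Li and Wei \cite{LW22,LW24}. Expanding
the actual iterates in their own Gram--Schmidt bases, with concentration
uniform in the coefficients, is the approach of Li and Wei. They follow
separable denoisers for polynomially many iterations, which takes a long
analysis of residuals. Our observation is that, for a fixed number of
iterations of \eqref{eq:AMP}, these two ideas close the induction at once, with
or without separability. We do not obtain the finite-sample bounds of
\cite{LW24,Ree}, which the formula does not need.

\section{The state evolution phase transition}\label{sec:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:Psi}, $\Psi(m;\delta,\tau,\nu)$ is $m/\delta$ times the limiting
risk of a rescaled copy of $\nu$. Rescaling permutes the sequences $\nu$ in the
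model. Hence
\begin{equation}\label{eq:envelope}
\sup_\nu\Psi(m;\delta,\tau,\nu)=\frac{M(\tau)}{\delta}\,m
\qquad\text{for every }m>0 .
\end{equation}
If $\delta>M(\varepsilon|\eta)$, some $\tau$ makes the slope less than $1$, and
then $\HFP(\delta,\tau,\nu)=0$ for all $\nu$. If
$\delta<M(\varepsilon|\eta)$, every $\tau$ makes the slope greater than $1$.
Then each $m>0$ has $\Psi(m;\delta,\tau,\nu)>m$ for some $\nu$, and so
$\sup_\nu\HFP(\delta,\tau,\nu)=\infty$.
\end{proof}

\section{Validity of state evolution}\label{sec:SE}

In this section $x_0$ and $x^0$ are deterministic, and
$\Psi_N(m)=\Psi_N(m;x_0)$. The \emph{mean divergence} is
\[
\beta(\sigma)=\frac1n\,\E\dv\eta(x_0+\sigma Z;\sigma),\qquad \beta(0)=0 .
\]
The main theorems of \cite{BMN,Ree} use a mean divergence in place of the
observed one. We allow either.

\begin{theorem}\label{thm:SE}
Assume {\rm(R1)} and $\|x^0-x_0\|+\|\eta(x_0;1)-x_0\|=O(\sqrt N)$. Suppose
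either that $\ons_t=\beta(\sigma_t)$, or that $\ons_t$ is the observed
divergence, {\rm(R2)} holds and $x_0\in\cS_N$. Put $m_0=\|x^0-x_0\|^2/N$ and
$m_{t+1}=\Psi_N(m_t)$. Then, for every $t$,
\[
\|x^t-x_0\|^2/N-m_t\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

We use three textbook facts: $\|A\|_{\rm op}=O_P(1)$; Stein's lemma,
$\E\ip{Z}{\varphi(Z)}=\E\dv\varphi(Z)$ for Lipschitz $\varphi$; and the
Gaussian Poincar\'e inequality, ${\rm Var}\,\psi(Z)\le\E\|\nabla\psi(Z)\|^2$
for locally Lipschitz $\psi$.

In terms of the errors $q^t=x^t-x_0$ and $h^t=y^t-x_0$, and with $z^{-1}=0$,
the iteration reads
\begin{equation}\label{eq:err}
z^t=-Aq^t+\ons_{t-1}z^{t-1},\qquad h^t=q^t+A^\sT z^t,\qquad
q^{t+1}=\eta(x_0+h^t;\sigma_t)-x_0 .
\end{equation}
Fix a horizon $T$. By (R1) and $|\ons_t|\le LN/n$, these vectors have norm
$O_P(\sqrt N)$ for $t\le T$. For vectors in $\R^N$ or $\R^n$, $u\approx u'$
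means $\|u-u'\|=o_P(\sqrt N)$. For scalars and vectors in $\R^{T+1}$, it means
$\|u-u'\|=o_P(1)$. Constants $C$ may depend on $T$ but not on $N$.

\subsection{Gaussian coordinates}\label{sec:coord}

Apply Gram--Schmidt to $q^0,\dots,q^T$ and to $z^0,\dots,z^T$. If a vector lies
in the span built so far, use instead the first coordinate vector that does
not. This gives $U=[u_0,\dots,u_T]$ and $V=[v_0,\dots,v_T]$ with orthonormal
columns. Let $W=\sqrt n\,A$.

\begin{lemma}\label{lem:coord}
There are matrices $G=[g_0,\dots,g_T]$, $F=[f_0,\dots,f_T]$ and
$\Gamma=(\gamma_{st})_{0\le s,t\le T}$, each with iid $\normal(0,1)$ entries,
such that
\begin{equation}\label{eq:coord}
WU=G+V(F^\sT U-\Gamma),\qquad W^\sT V=F+U(G^\sT V-\Gamma^\sT).
\end{equation}
\end{lemma}

\begin{proof}
Draw $\Gamma$ independently of $W$, put $w_{st}=\ip{v_s}{Wu_t}$, and define
\[
g_t=Wu_t+\sum_{s<t}(\gamma_{st}-w_{st})v_s,\qquad
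f_t=W^\sT v_t+\sum_{s\le t}(\gamma_{ts}-w_{ts})u_s .
\]
In words, the coordinates that the algorithm has already seen are replaced by
fresh ones. Then
\begin{equation}\label{eq:entries}
\big(\ip{v_s}{g_t},\ip{f_s}{u_t}\big)=
\begin{cases}(\gamma_{st},w_{st})&\text{if }s<t,\\
(w_{st},\gamma_{st})&\text{if }s\ge t,\end{cases}
\end{equation}
and substituting this in the definitions gives \eqref{eq:coord}.

Now reveal $g_0,f_0,g_1,f_1,\dots$ in this order. By \eqref{eq:entries}, this
reveals $Wu_0,W^\sT v_0,Wu_1,\dots$ in turn. So, by \eqref{eq:err}, $u_t$ is
known before $g_t$ is revealed, and $v_t$ is known before $f_t$. The vector
$g_t$ consists of the component of $W$ in
$\{v_0,\dots,v_{t-1}\}^\perp\otimes u_t$, completed by unused entries of
$\Gamma$. The same holds for $f_t$ and $v_t\otimes\{u_0,\dots,u_t\}^\perp$.
Each of these subspaces is determined by the past and is orthogonal to the
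earlier ones. Given its component in a subspace, a standard Gaussian vector is
still standard Gaussian on the orthogonal complement. By induction, each $g_t$
and each $f_t$ is therefore standard Gaussian given its predecessors.
\end{proof}

\subsection{A uniform law of large numbers}

For $a\in\R^{T+1}$ let $Q(a)=\eta(x_0+Fa;\|a\|)-x_0$.

\begin{lemma}\label{lem:LLN}
Uniformly for $a$ in any bounded set,
\[
\|Q(a)\|^2/N\approx\Psi_N(\delta\|a\|^2),\qquad
F^\sT Q(a)/n\approx\beta(\|a\|)\,a .
\]
Hence both relations hold for any random $a=O_P(1)$, however it depends on $F$.
\end{lemma}

\begin{proof}
For fixed $a$, the vector $Fa$ has the law of $\|a\|Z$. So each right side is
the mean of the left side, by \eqref{eq:Psi} and by Stein's lemma
respectively. With $\Lambda=\sqrt N+\|F\|_{\rm Frob}$ we have
$\E\Lambda^2=O(N)$ and, by (R1),
\[
\|Q(a)\|\le C\Lambda,\qquad \|Q(a)-Q(a')\|\le L\Lambda\|a-a'\| .
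\]
Also $Q(a)$ is $L\|a\|$-Lipschitz in $F$. The gradients of the left sides with
respect to $F$ thus have norm at most $C\Lambda/N$, and the Poincar\'e
inequality bounds their variances by $C/N$. This proves the claim for each $a$.
As functions of $a$, the left sides are $C\Lambda^2/N$-Lipschitz and their
means are $C$-Lipschitz, so a finite net gives uniformity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SE}}\label{sec:induction}

Write $q^t=\sqrt n\,Uc^t$ and $z^t=\sqrt n\,Va^t$. The coefficient vectors
$c^t,a^t$ are $O_P(1)$, and $\|a^t\|=\sigma_t$. Since $\Gamma=O_P(1)$,
Lemma~\ref{lem:coord} gives
\begin{equation}\label{eq:action}
Aq^t\approx Gc^t+VF^\sT q^t/\sqrt n,\qquad
A^\sT z^t\approx Fa^t+UG^\sT z^t/\sqrt n .
\end{equation}
We claim that for all $t\le T$
\begin{equation}\label{eq:claim}
z^t\approx-Gc^t .
\end{equation}
For $t=0$ this is an equality, because $g_0=Wu_0$. Suppose it holds at some
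$t<T$. Since $G^\sT G/n\to I$ in probability, it implies
\begin{equation}\label{eq:sigma}
\delta\sigma_t^2\approx\|q^t\|^2/N\qquad\text{and}\qquad
UG^\sT z^t/\sqrt n\approx-q^t .
\end{equation}
Thus $q^t$ cancels in $h^t=q^t+A^\sT z^t$, leaving $h^t\approx Fa^t$. By (R1),
$q^{t+1}\approx Q(a^t)$, and Lemma~\ref{lem:LLN} yields
\begin{equation}\label{eq:step}
\|q^{t+1}\|^2/N\approx\Psi_N(\delta\sigma_t^2),\qquad
F^\sT q^{t+1}/n\approx\beta(\sigma_t)\,a^t .
\end{equation}
Inserting the second relation in \eqref{eq:action}, we get
$Aq^{t+1}\approx Gc^{t+1}+\beta(\sigma_t)z^t$. Therefore
\[
z^{t+1}\approx-Gc^{t+1}+\big(\ons_t-\beta(\sigma_t)\big)z^t .
\]
The last term is zero for the mean divergence. For the observed divergence it
is negligible by Lemma~\ref{lem:div} below. This proves \eqref{eq:claim}.

Finally, $\sigma\mapsto\Psi_N(\delta\sigma^2)^{1/2}$ is $2L$-Lipschitz by (R1),
and its value at $0$ is bounded. So the first relations in \eqref{eq:sigma} and
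\eqref{eq:step} give $\|q^t\|^2/N\approx m_t$, by induction on $t$.\qed

\begin{remark}\label{rem:random}
The theorem holds for every deterministic sequence, so it holds conditionally
on a random signal independent of $A$. With $x^0=0$ it gives the state
evolution assumed in \cite{DJM}, as a limit in probability, whenever
$\|x_0\|^2/N$ and $\Psi_N(m;x_0)$ converge in probability to their limiting
means. This includes iid priors of finite variance with separable denoisers.
For such priors, success at $\delta>M(\tau)$ follows from \eqref{eq:envelope}.
\end{remark}

\subsection{The observed divergence}\label{sec:div}

Here we also use the second-order Stein inequality
\cite[Theorem 2.1 and (2.6)]{BZ}: for Lipschitz $\varphi:\R^N\to\R^N$,
\begin{equation}\label{eq:stein2}
\E\big(\ip{Z}{\varphi(Z)}-\dv\varphi(Z)\big)^2\le
\E\|\varphi(Z)\|^2+\E\|\nabla\varphi(Z)\|_{\rm Frob}^2 .
\end{equation}

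\begin{lemma}\label{lem:div}
In the second case of Theorem~\ref{thm:SE}, if \eqref{eq:claim} holds up to
time $t<T$, then $\sigma_t(\ons_t-\beta(\sigma_t))\approx0$.
\end{lemma}

\begin{proof}
The hypothesis gives \eqref{eq:sigma} and \eqref{eq:step} up to time $t$. Let
$\alpha_s=\ip{v_s}{z^s}/\sqrt n\ge0$, the coordinate $s$ of $a^s$. We prove the
claim with $\alpha_t$ in place of the factor $\sigma_t$, and then compare the
two.

Condition on $g_0,f_0,\dots,g_t$. Then $\sigma_t$ is fixed, and $y^t$ is a
fixed vector plus $\alpha_tPf_t$, where $P$ projects onto
$\{u_0,\dots,u_t\}^\perp$. So $q^{t+1}=\varphi(f_t)$ for an
$L\alpha_t$-Lipschitz map $\varphi$. Let $J$ be the Jacobian used at $y^t$.
Two locally Lipschitz maps have the same derivative almost everywhere on the
set where they agree, so almost surely
\[
\dv\varphi(f_t)=\alpha_t\,{\rm tr}(JP)=\alpha_t\big(n\ons_t+O(1)\big).
\]
The right side of \eqref{eq:stein2} is $O_P(N)$, whence
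$\ip{f_t}{q^{t+1}}/n\approx\alpha_t\ons_t$. Comparison with \eqref{eq:step}
gives
\begin{equation}\label{eq:alpha}
\alpha_t\big(\ons_t-\beta(\sigma_t)\big)\approx0 .
\end{equation}

Write $X\lesssim Y$ for $X\le CY+o_P(1)$. Let $s<t$, and let $\kappa$ be the
coordinate $s+1$ of $c^{s+1}$. By \eqref{eq:entries}, $\ip{f_s}{u_r}$ and
$\ip{g_{s+1}}{v_r}$ are $O_P(1)$ for $r\le s$. So only the newest basis vector
contributes to each inner product in the chain
\[
\beta(\sigma_s)\alpha_s\approx\frac{\ip{f_s}{q^{s+1}}}{n}\lesssim|\kappa|
\approx\frac{|\ip{g_{s+1}}{z^{s+1}}|}{n}\lesssim\alpha_{s+1},
\]
where the two $\approx$ come from \eqref{eq:step} and \eqref{eq:claim}. On the
other hand, \eqref{eq:sigma}, \eqref{eq:step} and (R2) give
$\sigma_{s+1}^2\lesssim\beta(\sigma_s)\sigma_s^2$, with $0\le\beta\le C$.
Since $\sigma_0^2\lesssim\sigma_0=\alpha_0$, induction yields
$\sigma_t^2\lesssim\alpha_t$. As $\ons_t$ and $\beta$ are bounded,
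\eqref{eq:alpha} now gives $\sigma_t^2(\ons_t-\beta(\sigma_t))^2\approx0$.
\end{proof}

\section{Success and failure of the algorithm}\label{sec:alg}

By (R2), $R_N\le L^2$ on $\cS_N$. With (R1) this gives
$\|\eta(x_0;\sigma)-x_0\|\le2L\sigma\sqrt N$ for $x_0\in\cS_N$. So
Theorem~\ref{thm:SE} applies whenever $\|x^0-x_0\|^2=O(N)$.

\subsection{Proof of Theorem~\ref{thm:alg}, parts (a) and (b)}

(a) If $x^0=x_0$ the iteration does not move. Otherwise, since
\eqref{eq:AMP} commutes with rescaling $(x_0,x^0)$, we may take $m_0=1$. Choose
$\rho'$ with $M(\tau)/\delta<\rho'<\rho$. For large $N$, \eqref{eq:Psi} gives
$m_t\le(\rho')^t$. Now apply Theorem~\ref{thm:SE}. The convergence is uniform
because that theorem holds for every sequence $(x_0,x^0)$.

(b) For infinitely many $N$ there is $x\in\cS_N$ with $R_N(x)>\delta$. If
$R_N(0)\ge\delta$, take $x_0=0$; then $\Psi_N(m)\ge m$ for all $m$. Otherwise
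take $x_0$ on the segment from $0$ to $x$ with $R_N(x_0)=\delta$; then
$\Psi_N(\delta)=\delta$. In both cases a guess with $m_0=\delta$ has
$m_t\ge\delta$ for all $t$. Theorem~\ref{thm:SE} gives the claim with
$\xi=\delta/2$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}, part (c)}

When $x^0=0$, the initial state $m_0$ is the energy of the signal. In the
examples we can raise this energy without changing the map $\Psi$, by adding
one large spike or a constant. The following lemma is checked in
Appendix~\ref{app:energy}.

\begin{lemma}\label{lem:energy}
In the cases of part {\rm(c)}, $\liminf_NR_N(0)>0$. If $\delta<M(\tau)$, then
along a subsequence there are $x\in\cS_N$ with $\|x\|^2\le C_0N$ and
$R_N(x)\ge\delta$. For every $m_0\ge C_0$ there are $x_0\in\cS_N$ with
$\|x_0\|^2=Nm_0$ and $\Psi_N(m;x_0)-\Psi_N(m;x)\to0$ for each $m$.
\end{lemma}

The maps $\Psi_N$ are equicontinuous. Along a further subsequence,
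$\Psi_N(\cdot\,;x)$ and every $\Psi_N(\cdot\,;x_0)$ therefore converge locally
uniformly to the same continuous $\Psi$, with $\Psi(0)=0$ and
$\Psi(\delta)\ge\delta$. Also $\Psi(m)\to\infty$ as $m\to\infty$, because
\[
\Psi_N(\delta\sigma^2;x)^{1/2}\ge\sigma R_N(0)^{1/2}-(L+1)C_0^{1/2}.
\]
By Theorem~\ref{thm:SE}, it is enough to find $m_0\ge C_0$ whose orbit under
$\Psi$ is bounded away from $0$.

Let $m=\max(C_0,\delta)$. If $\Psi$ has no fixed point in $[\delta,\infty)$,
the orbit of $m$ increases. Otherwise let $p\ge\delta$ be a fixed point. If the
orbit of $m$ stays at or above $p$, we are again done. If instead some iterate
has $\Psi^{t}(m)<p$, the intermediate value theorem gives $m_0>m$ with
$\Psi^{t}(m_0)=p$. The orbit of $m_0$ is then positive and eventually
constant.\qed

\begin{remark}\label{rem:mono}
Part (c) is false for monotone regression. For nondecreasing $x$ and $u$, where
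$u$ takes $k$ values, Bellec \cite{Bel} proves
$NR_N(x)\le\|x-u\|^2+k\log(eN/k)$. If $\|x\|^2=O(N)$, rounding $x$ toward zero
on any fixed grid gives $k=O(N^{1/3})$. Hence $R_N(x)\to0$, and so $m_1\to0$
for every $\delta>0$. The least favorable signals have $\|x_0\|^2/N\to\infty$,
and (b) is the appropriate converse.
\end{remark}

\appendix
\section{Calculations for the examples}

\subsection{Regularity}\label{app:reg}

All the denoisers in Example~\ref{ex:list} are piecewise $C^1$. Total variation
and monotone regression are piecewise affine, with Jacobian equal to averaging
over the constant segments of the output.

\emph{Condition (R1).} The scalar and block rules given by explicit formulas
are continuous, with bounded derivatives in $(y,\sigma)$. Total variation and
monotone regression are proximal maps, hence $1$-Lipschitz in $y$, and the
latter does not depend on $\sigma$. For total variation, with
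$(\Delta p)_i=p_{i+1}-p_i$, the output $p=\eta(y;\sigma)$ is characterized by
\begin{equation}\label{eq:KKT}
y-p=\sigma\tau\Delta^\sT s,\qquad |s_i|\le1,\qquad
s_i={\rm sign}(\Delta p)_i\ \text{ if }(\Delta p)_i\ne0 .
\end{equation}
So $p=\eta(y+(\sigma'-\sigma)\tau\Delta^\sT s;\sigma')$, and (R1) follows from
$\|\Delta^\sT s\|_\infty\le2$.

\emph{Condition (R2).} Monotone regression projects onto a convex set
containing $x$. Hence $\|\eta(x+Z)-x\|^2\le\ip{Z}{\eta(x+Z)-x}$, and Stein's
lemma gives (R2). Each of the other rules has bounded risk on $\cS_N$ and, for
some $K>0$, satisfies
\begin{equation}\label{eq:K}
\eta(y)_i\text{ is nondecreasing in }y_i,\qquad |\eta(y)_i-y_i|\le K .
\end{equation}
(For $(y-\tau)_+$ the bound holds when $y_i\ge0$, which suffices because
$x\ge0$.) Thus $\eta(x+Z)_i$ increases by at least $K$ as $Z_i$ goes from $0$
to $3K$. So $\E\,\partial_i\eta_i(x+Z)\ge K\phi(3K)$, where $\phi$ is the
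standard normal density, and (R2) follows.

\emph{The minimax rule.} A posterior mean is smooth and nondecreasing. Its risk
at $\mu$ is then at least $(\eta(\mu)-\mu)^2/2$, so finite minimax risk gives
\eqref{eq:K}. If $f$ is the marginal density of the observation, then
$|(\log f)'|=|\eta(y)-y|\le K$, and so
\[
\E\big[e^{s(X-y)}\,\big|\,y\big]=e^{s^2/2}f(y+s)/f(y)\le e^{s^2/2+K|s|}.
\]
This bounds the posterior variance $\eta'(y)$, so $\eta$ is Lipschitz in $y$.
Put $\eta(y;0)=y$. For $\sigma'<\sigma$, the scaling relation and \eqref{eq:K}
give
\[
\|\eta(y;\sigma)-\eta(y;\sigma')\|\le
\min\Big\{(\sigma-\sigma')\big(K\sqrt N+2L\|y\|/\sigma\big),\ 2K\sigma\sqrt N\Big\}.
\]
For bounded $\sigma$, the geometric mean of the two bounds is at most
$C(\sqrt N+\|y\|)|\sigma-\sigma'|^{1/2}$. The dependence on $\sigma$ in (R1)
was used only for norm bounds, which \eqref{eq:K} supplies, and for
equicontinuity in Lemma~\ref{lem:LLN} and of $\Psi_N$. The H\"older bound gives
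this equicontinuity when $\|x_0\|=O(\sqrt N)$, which is the case whenever we
take $x^0=0$.

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

By \eqref{eq:K}, $R_N(0)\ge\E(Z_1-K)_+^2>0$.

\emph{Scalar and block rules.} Let $r(\mu)$ be the total risk on one block,
with $B=1$ in the scalar case. It is bounded, and
\begin{equation}\label{eq:block}
M(\tau)=\big\{(1-\varepsilon)r(0)+\varepsilon\sup\nolimits_\mu r(\mu)\big\}/B,
\end{equation}
where $\mu\ge0$ for nonnegative signals. Let $x$ have
$\lfloor N\varepsilon/B\rfloor$ blocks equal to a fixed, nearly maximizing
$\mu$, and the other blocks zero. To get $x_0$, replace one copy of $\mu$ by a
nonnegative block of the required norm. This changes $\Psi_N(m)$ by $O(m/N)$.

\emph{Total variation.} Adding a constant vector to $x$ leaves $\Psi_N$
unchanged and raises the energy to any desired value. It remains to replace an
arbitrary $x\in\cS_N$ by a bounded $x'\in\cS_N$ of nearly the same risk. Fix an
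integer $\ell$. Let $x'$ start at $0$ and have the jumps of $x$, clipped to
$[-\ell,\ell]$, except that every $\ell$-th jump returns $x'$ to $0$. Then
$x'\in\cS_N$ and $\|x'\|_\infty\le\ell^2$.

Let $e=\eta(x+Z)-x$ and $e'=\eta(x'+Z)-x'$, with $s,s'$ as in \eqref{eq:KKT}.
Both $e$ and $e'$ are within $2\tau$ of $Z$ in every coordinate, and
\begin{equation}\label{eq:TV}
\|e-e'\|^2=-\tau\sum_i(s_i-s_i')\,(\Delta e-\Delta e')_i .
\end{equation}
Each index contributes at most $16\tau^2$. It contributes at most $0$ if
$(\Delta x)_i=(\Delta x')_i$, since the sign is monotone. It contributes $0$ at
a clipped jump with $|(\Delta Z)_i|+4\tau<\ell$, since then $s_i=s_i'$. Hence
\[
\big(R_N(x)^{1/2}-R_N(x')^{1/2}\big)^2\le
16\tau^2\big(1/\ell+\prob\{|Z_2-Z_1|+4\tau\ge\ell\}\big),
\]
which tends to $0$ as $\ell\to\infty$, uniformly in $N$ and $x$.\qed

\subsection{Sure and average sparsity}\label{app:sure}

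In the examples, $M(\tau)$ is the same whether the sparsity constraint holds
surely or, as in \cite{DJM}, on average. For scalar and block rules both
versions equal \eqref{eq:block}. For the other two, take a prior in dimension
$d$ with at most $d\varepsilon$ jumps on average. Concatenate
$\lfloor N\varepsilon/(d\varepsilon+2)\rfloor$ independent samples from it, and
fill the remaining $O(N/d)$ places with a constant. By the law of large
numbers, with high probability the result has at most $N\varepsilon$ jumps, and
the mean risk of the samples approaches the risk of the prior. For monotone
regression, the total risks of the pieces add in the limit where the pieces are
shifted far apart. For total variation they add up to an error $O(N/\sqrt d)$.
This follows from \eqref{eq:TV} with $e'$ the error of denoising the pieces
separately, since only the junctions can contribute positively. Now let
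$N\to\infty$ and then $d\to\infty$.

\end{document}
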